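\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{problem}[theorem]{Open Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\E}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\nm}[1]{\|#1\|}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\avg}{avg}

\title{Adversarial Examples Exist in Trained Wide ReLU Networks\\
for Curved Manifolds and for Arbitrary Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proofs that training produces adversarial examples have relied on special data, such as a linear subspace or nearly orthogonal clusters, or on training that barely changes the network. We remove both restrictions for ReLU networks of any fixed depth and sufficiently large polynomial width, with all layers trained for polynomial time. Whatever the data, every unit input in $\R^d$ around which the average output is bounded has an adversarial perturbation of norm $\tilde O(d^{-1/3})$, and the exponent $1/3$ is optimal. If SGD is run on a regular curved manifold, which may span all of $\R^d$, the norm improves to the optimal $\tilde O(d^{-1/2})$ and the perturbation is normal to the manifold. This answers, for wide networks, an open problem of Melamed, Yehudai and Vardi. In both cases a noisy gradient attack finds the perturbation in polynomial time.
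\end{abstract}

\section{Introduction}

The prediction of a trained neural network can usually be reversed by a tiny change of its input \cite{Sz}. This happens across datasets and architectures, and it has survived many proposed defenses \cite{ACW}. A phenomenon this general calls for an explanation that assumes little about the data.

Existing theory covers random networks \cite{DS,BCGT,BBC,MW}, networks at constant distance from their initialization \cite{Wang}, and networks trained on data with a specific structure \cite{VYS,Frei,Li}. Another proposal is that natural data occupy a low dimensional manifold, and that training fails to control the network in the normal directions \cite{SMB}. Melamed, Yehudai and Vardi \cite{MYV} proved this for two-layer networks when the manifold is a linear subspace. In that case the weights orthogonal to the subspace are never updated. They asked under which conditions small normal perturbations exist for a general manifold. The difficulty is that even a curve can have equal variance in all $d$ directions, and then no direction of the weights is left untrained.

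In this paper we show that training can move every weight and still leave part of the random initial \emph{function} intact. A random ReLU network is rough. Within distance $\rho$ of any input it has a very large number of almost independent fluctuations of size $\rho^{3/2}$. Training can cancel only a few of them, while an attacker can combine the remaining ones and gain a factor $\sqrt d$. For networks of any fixed depth, whose width is a large enough polynomial in $d$ and in the amount of training, we prove the following.
\begin{enumerate}
\item \textbf{Arbitrary data.} At every input, a perturbation of norm $O(\rho)$ moves the output by $\tilde\Omega(\sqrt d\,\rho^{3/2})$ from its local average, in either direction (Theorem~\ref{thm:any}). This holds for every dataset and every algorithm that moves the weights by a polynomial distance. For SGD with noise augmentation and label smoothing we also bound the local average. This gives adversarial examples of norm $\tilde O(d^{-1/3})$ with no assumption on the distribution or on the trained network (Corollary~\ref{cor:any}).
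\item \textbf{Curved manifolds.} For SGD on a regular manifold, of any dimension $k\le d/2-1$ and with any labels, a normal perturbation moves the output by $\tilde\Omega(\sqrt d\,\rho)$ (Theorem~\ref{thm:man} and Corollary~\ref{cor:man}). The condition we need is a local and approximate version of the subspace assumption.
\item \textbf{Optimality.} There is a dataset on which gradient descent reaches constant margin and robust radius $\tilde\Omega(d^{-1/3})$ (Theorem~\ref{thm:sharp}). So the familiar rate $d^{-1/2}$ is false for general data, and $1/3$ is the right exponent.
\end{enumerate}
These results concern the kernel, or lazy, regime. They make no claim about networks that learn features.

\section{Related Works}

Perturbations of relative size about $d^{-1/2}$ exist in random fully connected networks \cite{DS,BCGT,BBC,MW} and in random convolutional networks \cite{Dan,DM}. Lower bounds for random networks appear in \cite{DKL}. Wang et al.\ \cite{Wang} extended the upper bound to two-layer networks in which each neuron moves by $O(m^{-1/2})$, where $m$ is the width. The total movement is then $O(1)$, and so is the change in the output at any input. We allow any polynomial movement. This is enough to cancel the linear part of the initial function around an input, which is the part those attacks use.

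The closest works on low dimensional data are \cite{MYV} and the recent paper of Rabinovich and Weiss \cite{RW}. The latter treats general architectures with a linear first layer. It assumes bounded outputs and a lower bound on the gradient with respect to the first hidden layer. The main theorems of both papers require the data, or its patches, to lie exactly in a proper linear subspace. We need neither a subspace nor an assumed gradient bound. On the other hand, those papers do not require the width to grow with the training time, so our results do not contain theirs.

The implicit bias of gradient methods causes non-robustness for nearly orthogonal points and clusters \cite{VYS,Frei,Li}. Concentration of measure rules out robust classifiers for certain distributions \cite{Gil,Sha}, and the law of robustness rules out smooth fitting of noisy labels by small networks \cite{BS}. Our results apply also when the classes are far apart and a robust network exists. Robustness of kernel-regime regression is studied in \cite{DB,BKM,Hou}. In particular, Dohmatob and Bietti \cite{DB} showed that lazily trained two-layer models inherit sensitivity from their initialization.

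We use several known tools: the power series of the ReLU kernel and its relation to smoothness \cite{DFS,BB}, the neural tangent kernel \cite{JGH,Aro}, the counting of changed activations \cite{ALS}, and perceptron-based covering bounds \cite{Zha}. Our attack follows gradients of a Gaussian smoothing, as in \cite{Sal}. Its analysis draws on martingale biasing \cite{EMM} and on the relation between drift and relative entropy \cite{Leh}.

\section{Setting}\label{sec:setting}

\paragraph{Notations.} We write $\Sp$ for the unit sphere of $\R^d$, $\nm\cdot$ for the Euclidean norm, and $\Pi_U$ for the orthogonal projection onto $U$. The positive constants $c,C$ depend only on the depth and may change from line to line. A tilde in $\tilde O,\tilde\Omega$ hides powers of $\log m$.

\subsection{Architecture and Training}

The network has $L\ge1$ hidden layers of width $m$:
\[
\phi_0(x)=x,\qquad \phi_i(x)=\sqrt{2/m}\;\sigma(W_i\phi_{i-1}(x)),\qquad N_\theta(x)=\ip{u,\phi_L(x)} .
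\]
Here $\sigma$ is the ReLU and $\theta=(W_1,\dots,W_L,u)$. The initialization $\theta_0$ has independent standard Gaussian entries, and $N_0=N_{\theta_0}$. This is the usual neural tangent parameterization. We put
\[
B=m^{1/200},\qquad \cB=\{\theta:\nm{\theta-\theta_0}\le B\},
\]
and assume throughout that $C\log m\le d\le B$ for a large enough $C$. Thus any polynomial budget $B=d^a$ is available at polynomial width. We have not tried to optimize the exponent $200$.

By \emph{SGD} we mean the following procedure. Draw $n\le B$ independent examples $(x_i,y_i)$ from a distribution $\cD$ on $\Sp\times\{\pm1\}$. Update all layers by
\[
\theta_{t+1}=\theta_t-\eta_t\avg_{i\in I_t}\cL'(N_{\theta_t}(x_i),y_i)\,\nabla_\theta N_{\theta_t}(x_i),\qquad 0\le t<T .
\]
The batches $I_t$ are independent of the data and of $\theta_0$, and full batches are allowed. The loss $\cL$ is convex, $1$-Lipschitz and $1$-smooth in its first argument, as the logistic loss is. The step sizes are deterministic, with $\eta_t\le1/(L+1)$ and $\sum_t\eta_t\le S$ for a \emph{training time} $S\in[1,B/(L+1)]$. With high probability all iterates lie in $\cB$ (Lemma~\ref{lem:sgd}).

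\subsection{Assumptions on the Data}

Section~\ref{sec:any} assumes nothing about the data. Section~\ref{sec:man} uses one local quantity. For $x\in\Sp$, a subspace $U\subseteq x^\perp$ and $r\in(0,1]$, let
\[
\delta(x,U,r)=\E_{x'\sim\cD}\Big[\nm{\Pi_Ux'}^2\,\mathbf 1\{\min(\nm{x'-x},\nm{x'+x})\le r\}\Big].
\]
This measures how far the data \emph{near} $\pm x$ extend into $U$. It vanishes when the data lie in $U^\perp$, which is the assumption of \cite{MYV}. The antipode $-x$ appears because the network has no biases.

\subsection{Perturbations and the Attack}

Fix a scale $\rho\in[d^{-1/2},1/10]$. Perturbations of $x\in\Sp$ are taken from a subspace $U\subseteq x^\perp$ of dimension $\ell\ge C\log m$. For $z\in U$ let $x\oplus z=(x+z)/\nm{x+z}$. By homogeneity, $N(x+z)$ and $N(x\oplus z)$ have the same sign. Let $\zeta_s$ denote a Gaussian vector in $U$ with mean zero and covariance $(s\rho^2/\ell)I$, so that $\nm{\zeta_1}\approx\rho$. The \emph{average output} at $x$ is
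\[
\bar N(x)=\E\,N(x\oplus\zeta_1).
\]

Given a target label $y$, put $f(z)=yN(x\oplus z)$ and $F_s(z)=\E f(z+\zeta_s)$. Let $\tau=c_1/\log m$ for a small absolute constant $c_1$, let $J=m^3$, and let $s_j=2\tau-j\tau/J$. One run of the attack computes
\begin{equation}\label{eq:attack}
Z_0=\zeta_{1-2\tau},\qquad Z_{j+1}=Z_j+\frac{\rho\sqrt\tau}{J}\,\frac{\hat g_j}{\nm{\hat g_j}}+\zeta_{\tau/J},\qquad Z=Z_J+\zeta_\tau .
\end{equation}
All noises are independent, $0/0=0$, and $\hat g_j$ estimates $\nabla F_{s_j}(Z_j)$ by averaging $m^4$ samples of $\nabla f(Z_j+\zeta_{s_j})$. The attack makes $m^3$ runs and returns the best $Z$ of norm at most $2\rho$. It uses neither the training data nor $\theta_0$.

We say that $N$ has \emph{gap} $\Delta$ at $(x,U)$ if, for each $y\in\{\pm1\}$, with probability at least $1-e^{-m}$ the attack returns $z\in U$ such that
\[
\nm z\le2\rho\qquad\text{and}\qquad y\big(N(x\oplus z)-\bar N(x)\big)\ge\Delta .
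\]

\begin{remark}[On the Margin]
If the gap exceeds $|\bar N(x)|$, then both labels are reached within distance $2\rho$, so $x$ has an adversarial example. Thus $|\bar N(x)|$ plays the role that $|N(x)|$ plays in \cite{MYV}. The two need not be equal, but $\bar N(x)$ is bounded whenever the outputs on slightly noisy copies of $x$ are bounded on average. Our bounds on the gap assume nothing about $\bar N$. In Corollaries~\ref{cor:any} and~\ref{cor:spread} we also prove that $\bar N$ is small.
\end{remark}

\section{Existence of an Adversarial Perturbation for Arbitrary Data}\label{sec:any}

We first consider all networks in $\cB$ at once. The result therefore covers any data, loss and optimizer, including adversarial training, as long as the final weights lie in $\cB$.

\begin{theorem}\label{thm:any}
Fix $\rho$ and $\ell$ as in Section~\ref{sec:setting}. With probability at least $1-2e^{-B}$ over $\theta_0$, for every $\theta\in\cB$, every $x\in\Sp$ and every $\ell$-dimensional $U\subseteq x^\perp$, the network $N_\theta$ has gap
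\[
\frac{c\sqrt\ell\,\rho^{3/2}}{\log^{3/4}m}\qquad\text{at }(x,U).
\]
\end{theorem}

Appendix~\ref{app:any} contains the proof, and we describe its idea here. The covariance of $N_0$ is close to a power series in $\ip{x,x'}$ whose even coefficients are at least $cp^{-5/2}$. The terms of degree $p\approx\rho^{-2}\log m$ give each coordinate of the gradient a variance of about $\rho$. They are also almost uncorrelated between points at distance $\Omega(\rho)$. So the probability that a \emph{fixed} function cancels the gradient of $N_0$ at $K$ separated points is $e^{-\Omega(K\ell)}$. The changes $N_\theta-N_0$ available to training are approximated by a fixed family of $e^{\mathrm{poly}(B)}$ functions. Taking $K$ to be a large enough polynomial, we find that every network in $\cB$ has a large smoothed gradient outside a set of Gaussian measure $e^{-2\ell}$. The attack is noisy enough to avoid such a set at least half of the time, so it makes steady progress.

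If $|\bar N_\theta(x)|\le\gamma$ with $\gamma\ge1$, the theorem gives an adversarial example once
\[
\rho\ge C(\gamma^2/\ell)^{1/3}\sqrt{\log m}.
\]
Equivalently, a network in $\cB$ that is robust at a constant radius, even at one input, must have outputs of size $\tilde\Omega(\sqrt d)$ near that input.

For a common training recipe, outputs this large can be ruled out. The logistic loss with label smoothing $\epsilon\in(0,1/2]$ is $\cL(o,y)=(1-\epsilon)\log(1+e^{-yo})+\epsilon\log(1+e^{yo})$.

\begin{corollary}\label{cor:any}
Let $\cD$ be any distribution on $\Sp\times\{\pm1\}$. Run $T\le B$ steps of SGD with this loss and a constant step size $\eta\le1/(L+1)$. Each step uses one fresh example $(x\oplus\zeta_1,y)$, where $(x,y)\sim\cD$ and $U=x^\perp$. Let $t$ be uniform in $\{0,\dots,T-1\}$, and let $x\sim\cD$ be a test input. With probability at least
\[
1-\frac{C\log^{3/4}m}{\epsilon\sqrt d\,\rho^{3/2}},
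\]
the attack finds an adversarial perturbation of $x$ for $N_{\theta_t}$ of norm at most $2\rho$.
\end{corollary}

For fixed $\epsilon$, the robust accuracy therefore tends to zero whenever $\rho\gg d^{-1/3}\sqrt{\log m}$. This holds for every distribution, however well its classes are separated.

\section{Adversarial Perturbations Orthogonal to a Data Manifold}\label{sec:man}

Theorem~\ref{thm:any} already gives normal perturbations, since $U$ is arbitrary. We now show that for SGD the geometry of the data makes them much smaller.

\begin{theorem}\label{thm:man}
Train all layers by SGD for time $S$. Fix $x$, $U$, $\rho$ as in Section~\ref{sec:setting} and $r\in(0,1]$. Suppose that $\delta(x,U,r)\le1/(Sd^3)$. Then, with probability at least $1-C/d$ over the sample and the initialization, $N_{\theta_T}$ has gap
\[
\frac{c\,\rho\sqrt{\ell r}}{\log m}\qquad\text{at }(x,U).
\]
\end{theorem}

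The proof is in Appendix~\ref{app:man}. Its idea is that $N_0$ contains a component of the form $\ip{\xi,h(\cdot)}$, where $\xi$ is a Gaussian vector in $U$. The function $h(x')$ is roughly $\sqrt r\,\Pi_Ux'$ multiplied by a bump of radius $r$ around $x$. This component is small on distant data because of the bump, and on nearby data because $\delta$ is small. By a stability argument, SGD would learn almost the same thing if its view of this component were blurred by an independent copy. It therefore cannot cancel the component, whose gradient at $x$ has norm about $\sqrt{\ell r}$. This localized random function takes the place of the untrained weights in \cite{MYV}.

Now suppose that the inputs lie on a $k$-dimensional manifold $M\subseteq\Sp$, and let $x\in M$ and $\Lambda\ge1$. There are two separate reasons why $\delta$ may be small.
\begin{itemize}
\item $M$ is \emph{$(q,\Lambda)$-smooth} at $x$ if there is a polynomial map $\Gamma:\R^k\to\R^d$ of degree less than $q$ such that every $x'\in M\cup(-M)$ with $\nm{x'-x}\le1/\Lambda$ is within $(\Lambda\nm{x'-x})^q$ of the image of $\Gamma$.
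\item $\cD$ is \emph{$\Lambda$-spread} at $x$ if, for every $r$, the inputs within distance $r$ of $\pm x$ have probability at most $(\Lambda r)^k$.
\end{itemize}
By Taylor's theorem, a compact real-analytic manifold disjoint from $-M$ satisfies the first condition for all $q$ with a single $\Lambda$. A bounded density on it satisfies the second. Neither condition bounds the volume of $M$ or the dimension of its span.

\begin{corollary}\label{cor:man}
In each of the following cases there is a subspace $U\subseteq(T_xM)^\perp$ such that, with probability at least $1-C/d$, the network trained by SGD has the stated gap at $(x,U)$. Write $\Delta_0=\rho\sqrt{d/\Lambda}/\log m$.
\begin{enumerate}
\item If $M$ is $(q,\Lambda)$-smooth at $x$ and $\binom{k+q}{k}\le d/4$, the gap is $c\,(Sd^3)^{-1/(4q)}\Delta_0$.
\item If $\cD$ is $\Lambda$-spread at $x$ and $k\le d/2-1$, the gap is $c\,(Sd^3)^{-1/(2k)}\Delta_0$.
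\item If $M$ is $(q,\Lambda)$-smooth at $x$ for all $q$, $\cD$ is $\Lambda$-spread at $x$, $k\le d/2-1$ and $S\le d^a$, the gap is $c_a\Delta_0$. Here $c_a>0$ depends only on $a$ and $L$.
\end{enumerate}
\end{corollary}

In the last case, if $|\bar N(x)|\le\gamma$ with $\gamma\ge1$, a normal adversarial perturbation exists once
\[
\rho>c_a^{-1}\gamma\sqrt{\Lambda/d}\,\log m ,
\]
whatever the labels and the intrinsic dimension. This is our answer to the open problem of \cite{MYV}. The order $\rho\sqrt d$ of the gap cannot be improved. Already for the untrained network, $\phi_L$ is $C$-Lipschitz with high probability, so the Sudakov--Fernique inequality bounds the expected oscillation of $N_0$ on a ball of radius $2\rho$ by $C\rho\sqrt d$.

As an example, take the uniform distribution on the curve $\sqrt{2/d}\,(\cos j\vartheta,\sin j\vartheta)_{j=1}^{d/2}$. It satisfies both conditions with an absolute constant $\Lambda$. Its covariance is $I/d$, so it is not close to any low dimensional subspace.

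The theorem also sharpens Corollary~\ref{cor:any}, again with no assumption on the outputs.

\begin{corollary}\label{cor:spread}
In Corollary~\ref{cor:any}, let $S=\max(1,\eta T)$. Suppose that the noisy training inputs give probability at most $1/(2Sd^3)$ to every ball of radius $r\le1$. Then the failure probability is at most $C\log m/(\epsilon\rho\sqrt{dr})$.
\end{corollary}

\section{The Effect of Off-Manifold Data on Robustness}\label{sec:sharp}

Training points that surround an input in all directions can remove the linear part of $N_0$ there. The next theorem shows that this raises the robust radius to the limit set by Theorem~\ref{thm:any}. Let $e_1,\dots,e_d$ be the standard basis and let $b=d^{-2}$. Label the points $e_1\oplus(\pm be_j)$, $j\ne1$, by $+1$, and the points $e_2\oplus(\pm be_j)$, $j\ne2$, by $-1$.

\begin{theorem}\label{thm:sharp}
Train the output layer on this dataset by gradient descent, with the square loss and a small enough step size. With probability at least $1-C/m$, the weights converge to some $\theta$ with $\nm{\theta-\theta_0}\le C\sqrt d$ such that, for $(x,y)\in\{(e_1,1),(e_2,-1)\}$,
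\[
\sup_{z\perp x,\ \nm z\le\rho}|N_\theta(x\oplus z)-y|\le C\sqrt{d\log m}\;\rho^{3/2}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:sharp}, shows that interpolation leaves only the first-order Taylor remainder of the network, whose standard deviation is $O(\rho^{3/2})$. Take $\rho=c(d\log m)^{-1/3}$. Then the outputs near $e_1$ and $e_2$ are within $1/2$ of the labels. By homogeneity, no perturbation of norm at most $\rho/4$, in any direction, changes the prediction at a training point. Since $\theta\in\cB$, the bound of Theorem~\ref{thm:any} for $\ell=d-1$ is tight up to logarithmic factors.

\section{Conclusions and Future Work}

For wide ReLU networks with bounded average outputs, adversarial examples require no structure in the data. They exist at distance $\tilde O(d^{-1/3})$, and this is the best general bound. When SGD is run on a regular manifold, they exist at distance $\tilde O(d^{-1/2})$ in the normal directions. Remark~\ref{rem:inf} gives the corresponding bounds in the $L_\infty$ norm.

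The main limitation is the width. Some relation between the width and the movement of the weights is necessary. At distance $O(\sqrt m)$ from $\theta_0$ one can replace $u$ by $\phi_L(e_1)-\phi_L(e_2)$, and obtain a $C$-Lipschitz network that separates $e_1$ from $e_2$ with constant margin.

\begin{problem}
Does Theorem~\ref{thm:any} hold in the ball of radius $m^{1/2-\epsilon}$ for every $\epsilon>0$, when $m$ is a large enough polynomial in $d$?
\end{problem}

The exponent $1/3$ comes from the kink of the ReLU. We do not know what replaces it for smooth activations, or for convolutional networks.

\appendix

\section{Wide Networks Near the Initialization}

Our standing assumptions force $B$ to be large, so constants and powers of $\log m$ are dominated by any fixed positive power of $B$. We use this, and $\rho\ge B^{-1/2}$, without comment. Put $\varepsilon_0=B^{-20}$.

Let $\kappa_1(t)=(\sqrt{1-t^2}+(\pi-\arccos t)t)/\pi$, and let $\kappa(t)=\sum_pa_pt^p$ be its $L$-fold composition. We have $\kappa_1(0)=1/\pi$, $\kappa_1'(0)=1/2$, $\kappa_1(1)=\kappa_1'(1)=1$, and
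\[
\kappa_1''(t)=\frac1{\pi\sqrt{1-t^2}}=\frac1\pi\sum_{j\ge0}\binom{2j}{j}4^{-j}t^{2j}.
\]
So all coefficients are nonnegative, and applying $\kappa_1$ to a series with nonnegative coefficients retains at least half of each coefficient. Hence
\begin{equation}\label{eq:coef}
a_p\ge0\ \text{ for all }p,\qquad a_p\ge cp^{-5/2}\ \text{ for even }p\ge2 .
\end{equation}

We use the following result of Arora et al.\ \cite[Theorem 3.1]{Aro}. Let $\Theta$ be the limiting neural tangent kernel of our architecture. It is deterministic and positive semidefinite, with $\Theta(x,x)=L+1$ on $\Sp$. For fixed $x,x'\in\Sp$ and $m\ge C\varepsilon^{-4}\log(L/\beta)$, with probability at least $1-\beta$,
\begin{equation}\label{eq:arora}
|\ip{\nabla_\theta N_0(x),\nabla_\theta N_0(x')}-\Theta(x,x')|\le(L+1)\varepsilon .
\end{equation}
We write $\Theta(x,x')=\ip{\psi(x),\psi(x')}$ for a Hilbert space valued map $\psi$. Parameter gradients are computed by backpropagation with $\sigma'(0)=0$.

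\begin{lemma}\label{lem:lazy}
Let $\cZ\subseteq\Sp$ be a fixed $m^{-2}$-net with $\log|\cZ|\le Cd\log m$. There is an event $\cE$ of probability at least $1-e^{-B}$ on which the following hold.
\begin{enumerate}
\item[(a)] For all $\theta\in\cB$, $\nm u\le4\sqrt m$ and $\phi_L$ is $C$-Lipschitz. So $N_\theta$ is $C\sqrt m$-Lipschitz, and bounded by $C\sqrt m$ on $\Sp$.
\item[(b)] At $\theta_0$, $|\ip{\phi_L(x),\phi_L(x')}-\kappa(\ip{x,x'})|\le\varepsilon_0$ for all $x,x'\in\Sp$.
\item[(c)] For all $\theta,\theta'\in\cB$ and $x,x'\in\cZ$,
\[
\nm{\nabla_\theta N_\theta(x)-\nabla_\theta N_0(x)}\le\varepsilon_0,\qquad |\ip{\nabla_\theta N_\theta(x),\nabla_\theta N_{\theta'}(x')}-\Theta(x,x')|\le\varepsilon_0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Each estimate below fails with probability at most $Ce^{-B^2}$ for fixed inputs. This allows a union bound over $\cZ^2$.

All initial layers have operator norm at most $3\sqrt m$, which gives (a). Given $\phi=\phi_{i-1}(x)$ and $\phi'=\phi_{i-1}(x')$, the quantity $\ip{\phi_i(x),\phi_i(x')}$ is an average of $m$ independent subexponential variables with mean $\nm\phi\nm{\phi'}\kappa_1(\cos\angle(\phi,\phi'))$. Since $\kappa_1$ is $1$-Lipschitz, Bernstein's inequality and induction give error $Cm^{-1/4}$ in every layer on $\cZ^2$. In particular $\nm{\phi_i(x)}\in[1/2,2]$. The Lipschitz bound extends the estimate to $\Sp$, proving (b).

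For (c), fix $x\in\cZ$. Let $H_i=W_i\phi_{i-1}$ and $D_i=\mathrm{diag}(\sigma'(H_i))$. Define $g_L=u$, $b_i=\sqrt{2/m}\,D_ig_i$ and $g_i=W_{i+1}^\top b_{i+1}$. Then $\nabla_{W_i}N=b_i\phi_{i-1}^\top$ and $\nabla_uN=\phi_L$. A superscript $\theta$ marks values at $\theta\in\cB$, and the other values are at $\theta_0$. The operator norm bounds give
\[
\nm{b_i^\theta}\le C,\qquad\nm{H_i^\theta-H_i}\le CB,\qquad\nm{\phi_i^\theta-\phi_i}\le CB/\sqrt m .
\]
For $i<L$, condition on $H_{i+1}$ and on all layers except $W_{i+1}$. This determines $b_{i+1}$. Since $\ip{g_i,\phi_i}=N_0(x)$, the vector $g_i$ is distributed as
\[
N_0(x)\phi_i/\nm{\phi_i}^2+\nm{b_{i+1}}\,\Pi_{\phi_i^\perp}\xi,
\]
with $\xi$ standard Gaussian. Gaussian tail bounds for $N_0(x)$, $\xi$ and $u$ give $\nm{g_i}_\infty\le CB^2$ for all $i\le L$.

By Chernoff's bound, at most $Cm^{2/3}$ coordinates of $H_i$ have absolute value at most $m^{-1/3}$. So $D_i^\theta$ and $D_i$ differ in at most $CB^2m^{2/3}$ entries, and
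\[
\nm{b_i^\theta-b_i}\le CB^3m^{-1/6}+\sqrt{2/m}\,\nm{g_i^\theta-g_i}.
\]
Also $\nm{g_L^\theta-g_L}\le B$ and $\nm{g_i^\theta-g_i}\le CB+C\sqrt m\,\nm{b_{i+1}^\theta-b_{i+1}}$. Downward induction shows that the gradient changes by at most $CB^{-30}$. Together with \eqref{eq:arora} for $\varepsilon=B^{-21}$ and $\beta=e^{-B^2}$, this proves (c).
\end{proof}

Along a segment in parameter space, $N_\theta(x)$ is continuous and piecewise polynomial, and backpropagation gives its derivative at all but finitely many points. Therefore
\begin{equation}\label{eq:ftc}
N_\theta(x)-N_0(x)=\int_0^1\ip{\nabla_\theta N_{\theta_0+t(\theta-\theta_0)}(x),\theta-\theta_0}\,dt .
\end{equation}
We write $[x]$ for a nearest point of $\cZ$ to $x$, with ties broken in a fixed order.

\begin{lemma}\label{lem:sgd}
Condition on the sample and the batches, and include the training inputs in $\cZ$. Let $w_0=0$ and $w_{t+1}=w_t-\eta_t\avg_{i\in I_t}\cL'(N_{\theta_t}(x_i),y_i)\psi(x_i)$. On $\cE$, all SGD iterates lie in $\cB$, and
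\[
|N_{\theta_t}(x)-N_0(x)-\ip{w_t,\psi(x)}|\le B^{-19}\qquad\text{for all }x\in\cZ .
\]
\end{lemma}

\begin{proof}
By (c), a step from a point of $\cB$ has length at most $(L+1)\eta_t$. Induction gives $\theta_t\in\cB$. Substitute the sum of the steps for $\theta_t-\theta_0$ in the second slot of the inner product in \eqref{eq:ftc}. Replacing each inner product of gradients by $\Theta$ costs at most $S\varepsilon_0$ in total.
\end{proof}

Property (b) depends only on the hidden weights. Conditionally on hidden weights that satisfy it, $N_0$ is a centered Gaussian process. For every finite signed measure $\mu$ on $\Sp$, of total variation $\nm\mu$,
\begin{equation}\label{eq:var}
\Var\Big(\int N_0\,d\mu\Big)\ge\sum_pa_p\Big\|\int\omega^{\otimes p}\,d\mu(\omega)\Big\|^2-\varepsilon_0\nm\mu^2 .
\end{equation}
The Gaussian computations below are made under this conditioning, never conditionally on $\cE$. We intersect with $\cE$ only afterwards.

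\section{Analysis of the Attack}

Identify $U$ with $\R^\ell$. We use three elementary facts. First,
\begin{equation}\label{eq:tail}
\Pr\big[\nm{\zeta_s}\ge(1+a)\rho\sqrt s\big]\le e^{-a^2\ell/2}.
\end{equation}
Second, let $X$ be Gaussian in $\R^D$ with any mean and covariance at least $\lambda I$. Multiplying the maximal density by the volume of a ball gives
\begin{equation}\label{eq:ball}
\Pr\big[\nm X\le a\sqrt{\lambda D}\big]\le(a\sqrt e)^D .
\end{equation}
Third, for bounded measurable $f$, the function $F_s=\E f(\cdot+\zeta_s)$ satisfies
\begin{equation}\label{eq:stein}
\ip{\alpha,\nabla F_s(z)}=\frac{\ell}{s\rho^2}\E\big[f(z+\zeta_s)\ip{\alpha,\zeta_s}\big],\qquad\text{so}\qquad\nm{\nabla F_s}\le\frac{\sqrt{\ell/s}}{\rho}\sup|f| .
\end{equation}
When $f(z)=g(x\oplus z)$, the first expression equals $\int g\,d\mu_{z,\alpha}$ for a signed measure $\mu_{z,\alpha}$ on $\Sp$. For $s\ge\tau$ we have $\nm{\mu_{z,\alpha}}\le B^2\nm\alpha$.

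\begin{lemma}\label{lem:attack}
Let $f(z)=N(x\oplus z)$ be $m$-Lipschitz and bounded by $m$, and let $\lambda\ge1/B$. Suppose that a bounded measurable $\tilde f$, with smoothings $\tilde F_s$, satisfies:
\begin{enumerate}
\item[(i)] $\sup|f-\tilde f|\le e^{-7}\rho\sqrt{\tau\lambda}$;
\item[(ii)] for each $j<J$, the set $A_j=\{z:\nm z\le4\rho,\ \nm{\nabla\tilde F_{s_j}(z)}\le e^{-6}\sqrt{\lambda\ell}\}$ has $\Pr[\zeta_{1-s_j}\in A_j]\le\frac12e^{-2\ell}$.
\end{enumerate}
Then $N$ has gap $\frac14e^{-7}\rho\sqrt{\tau\lambda\ell}$ at $(x,U)$.
\end{lemma}

\begin{proof}
The hypotheses are invariant under a change of sign, so take $y=1$. Put $G=e^{-7}\sqrt{\lambda\ell}\ge1/B$ and $a=\rho\sqrt\tau/J$. By (i), (ii), \eqref{eq:tail} and \eqref{eq:stein},
\[
\Pr\big[\nm{\nabla F_{s_j}(\zeta_{1-s_j})}\le G\big]\le e^{-2\ell}.
\]
Without the drift in \eqref{eq:attack}, $Z_j$ would have the law of $\zeta_{1-s_j}$. Each step shifts a Gaussian of covariance $\tau\rho^2I/(J\ell)$ by at most $a$, which costs relative entropy at most $\ell/(2J)$. By the chain rule and data processing, $\mathrm{KL}(Z_j\,\|\,\zeta_{1-s_j})\le\ell/2$. The inequality $\nu'(A)\le(\mathrm{KL}(\nu'\|\nu)+\log2)/\log(1/\nu(A))$ then gives $\Pr[\nm{\nabla F_{s_j}(Z_j)}\le G]\le1/2$.

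Write $g_j=\nabla F_{s_j}(Z_j)$. We have $\E\nm{g_j}\ge G/2$ and $\E\nm{\hat g_j-g_j}\le1/m$. Also $\ip{g_j,\hat g_j/\nm{\hat g_j}}\ge\nm{g_j}-2\nm{\hat g_j-g_j}$. Applying \eqref{eq:stein} to the directional derivatives of $f$ bounds the Hessian of $F_{s_j}$ by $m\sqrt{\ell/\tau}/\rho$. So the second-order error of a step of length $a$ is at most $a/m$. Hence
\[
\E F_{s_{j+1}}(Z_{j+1})=\E F_{s_j}\big(Z_j+a\hat g_j/\nm{\hat g_j}\big)\ge\E F_{s_j}(Z_j)+a(G/2-3/m).
\]
Now $\E F_{s_0}(Z_0)=\bar N(x)$ and $\E F_{s_J}(Z_J)=\E f(Z)$. Summing over $j$, the variable $X=f(Z)-\bar N(x)$ has $\E X\ge\frac38\rho\sqrt\tau G$. Since $X\le2m$,
\[
\Pr\big[X\ge\tfrac14\rho\sqrt\tau G\big]\ge\rho\sqrt\tau G/(16m)\ge3m^{-2}.
\]
The total drift has norm at most $\rho/2$, and the total noise has the law of $\zeta_1$. So $\Pr[\nm Z>2\rho]\le e^{-\ell/8}\le m^{-2}$. Each run therefore succeeds with probability at least $m^{-2}$, and all $m^3$ runs fail with probability at most $e^{-m}$.
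\end{proof}

\section{Proofs from Section~\ref{sec:any}}\label{app:any}

The first lemma bounds the number of functions that training can add to $N_0$.

\begin{lemma}\label{lem:cover}
There is a deterministic family $V$ of bounded measurable functions on $\Sp$, with $\log|V|\le B^8$, such that on $\cE$ every $\theta\in\cB$ has some $v\in V$ with $\sup_\Sp|N_\theta-N_0-v|\le2B^{-2}$.
\end{lemma}

\begin{proof}
Put $\varepsilon=B^{-2}$ and $g_x=\nabla_\theta N_0(x)$, so that $\nm{g_x}^2\le L+2$ for $x\in\cZ$. Start from $w=0$. While some $x\in\cZ$ has $|\ip{\theta-\theta_0-w,g_x}|>\varepsilon$, add $\pm\varepsilon g_x/(L+2)$ to $w$, using the sign of this inner product. Each step decreases $\nm{\theta-\theta_0-w}^2$ by at least $\varepsilon^2/(L+2)$. So the process stops within $(L+2)B^6$ steps.

Let $V$ consist of all functions $x\mapsto\frac{\varepsilon}{L+2}\sum_j\pm\Theta([x],x_j)$ with at most $(L+2)B^6$ terms and $x_j\in\cZ$. Then $\log|V|\le CB^6d\log m\le B^8$. The member of $V$ that corresponds to $w$ has error at most
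\[
\varepsilon+B\varepsilon_0+B^4\varepsilon_0+Cm^{-3/2}\le2\varepsilon .
\]
The four terms come from the stopping rule, from \eqref{eq:ftc}, from replacing $\ip{g_x,g_{x_j}}$ by $\Theta(x,x_j)$, and from replacing $x$ by $[x]$.
\end{proof}

Next we record some properties of $\Psi_p(z)=(x\oplus z)^{\otimes p}$. Let $\omega=x\oplus z$, and let $A$ be the derivative of $z\mapsto x\oplus z$. Then $A\alpha\perp\omega$ and $\nm{A\alpha}\le\nm\alpha$. If $\nm z\le1$, also $\nm{A\alpha}\ge\nm\alpha/2$. Using primes for a second point,
\begin{equation}\label{eq:dpsi}
\ip{D\Psi_p(z)\alpha,D\Psi_p(z')\alpha'}=p\ip{\omega,\omega'}^{p-1}\ip{A\alpha,A'\alpha'}+p(p-1)\ip{\omega,\omega'}^{p-2}\ip{A\alpha,\omega'}\ip{\omega,A'\alpha'}.
\end{equation}
Moreover, for all $z$,
\begin{equation}\label{eq:d2psi}
\nm{D\Psi_p(z)\alpha}=\sqrt p\,\nm{A\alpha},\qquad\nm{D^2\Psi_p(z)[\alpha,\alpha']}\le Cp\nm\alpha\nm{\alpha'}.
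\end{equation}
To see the second bound, take unit $\alpha,\alpha'$. There are $p$ terms in which one tensor factor is differentiated twice, and each has norm at most $C$. Group the other terms by the unordered pair of differentiated factors. The groups are mutually orthogonal and have norm at most $2$ each.

\begin{lemma}\label{lem:rough}
Let $K=\lceil B^8\rceil$ and $s\in[\tau,2\tau]$, and condition on hidden weights satisfying (b). Let $z_1,\dots,z_K\in U$ have norms at most $4\rho$ and pairwise distances at least $\rho/100$. Let $F^0_s$ be the smoothing of $N_0(x\oplus\cdot)$. Then the Gaussian vector $(\nabla F^0_s(z_i))_{i\le K}$ has covariance at least $\lambda I$, where $\lambda=c\rho/\sqrt{\log m}$.
\end{lemma}

\begin{proof}
Let $\sum_i\nm{\alpha_i}^2=1$ and $\mu=\sum_i\mu_{z_i,\alpha_i}$. Then $\int\omega^{\otimes p}d\mu=\sum_iX_i$, where $X_i=\E\,D\Psi_p(z_i+\zeta_s)\alpha_i$. Take $P=C_1\rho^{-2}\log m$ and $p\in[P,2P]$.

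Consider $i\ne j$, with independent noises at $z_i$ and $z_j$. By \eqref{eq:tail}, both noises have norm at most $2\rho\sqrt{2\tau}\le\rho/400$, except with probability $2e^{-\ell/2}$. The perturbed points then lie in the unit ball and are at least $\rho/200$ apart. On that ball $z\mapsto x\oplus z$ is bi-Lipschitz with an absolute constant, so $0\le\ip{\omega,\omega'}\le1-c\rho^2$. Choose $C_1$ so that $(1-c\rho^2)^{P-2}\le m^{-2}$. By \eqref{eq:dpsi},
\[
|\ip{X_i,X_j}|\le p^2(m^{-2}+2e^{-\ell/2})\nm{\alpha_i}\nm{\alpha_j}\le3p^2m^{-2}\nm{\alpha_i}\nm{\alpha_j}.
\]
By \eqref{eq:d2psi}, $\nm{X_i}\ge(\sqrt p/2-Cp\rho\sqrt{2\tau})\nm{\alpha_i}$. Since $p\rho^2\tau\le2C_1c_1$, this is at least $\sqrt p\,\nm{\alpha_i}/4$ when $c_1$ is small enough. This fixes $c_1$. Hence
\[
\Big\|\sum_iX_i\Big\|^2\ge p/16-3Kp^2m^{-2}\ge p/32 .
\]
Sum over the even $p\in[P,2P]$, and use \eqref{eq:coef} and \eqref{eq:var}. The variance of $\int N_0\,d\mu$ is at least $cP^{-1/2}-\varepsilon_0KB^4\ge c\rho/\sqrt{\log m}$.
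\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Represent $(x,U)$ by a $d\times(\ell+1)$ matrix $Q$ with orthonormal columns, so that $x\oplus z=Q(1,z)/\sqrt{1+\nm z^2}$. Take an $m^{-2}$-net of such matrices in operator norm, of size at most $e^{B^3}$. Condition on hidden weights satisfying (b).

Fix $Q$ in the net, $v\in V$ and $j<J$. Let $\tilde f=(N_0+v)(x\oplus\cdot)$. Let $A_j$ be the set in Lemma~\ref{lem:attack}, with $\lambda$ from Lemma~\ref{lem:rough}, and let $\nu$ be the law of $\zeta_{1-s_j}$. Let $X$ be the $\nu^{\otimes K}$-measure of the tuples in $A_j^K$ whose pairwise distances are at least $\rho/100$.

Since $v$ is deterministic, Lemma~\ref{lem:rough} and \eqref{eq:ball} show that a fixed separated tuple lies in $A_j^K$ with probability at most $e^{-5K\ell}$. So $\E X\le e^{-5K\ell}$. On the other hand, \eqref{eq:ball} shows that every ball of radius $\rho/100$ has $\nu$-measure at most $(\sqrt{2e}/100)^\ell\le e^{-3\ell}$. If $\nu(A_j)>\frac12e^{-2\ell}$, choosing the points one at a time gives
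\[
X\ge\big(\tfrac12e^{-2\ell}-Ke^{-3\ell}\big)^K\ge e^{-3K\ell}.
\]
By Markov's inequality, this has probability at most $e^{-2K\ell}$. There are at most $e^{2K}$ triples $(Q,v,j)$. So, except with probability $e^{-B}$, condition (ii) of Lemma~\ref{lem:attack} holds for all these $\tilde f$.

Intersect this event with $\cE$, and take any $\theta\in\cB$ and any $(x,U)$. By Lemma~\ref{lem:cover} and (a), $N_\theta(x\oplus\cdot)$ is uniformly within $3B^{-2}$ of one of the functions $\tilde f$. This gives condition (i). Lemma~\ref{lem:attack} yields the gap $c\rho\sqrt{\tau\lambda\ell}=c\sqrt\ell\rho^{3/2}/\log^{3/4}m$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:any}]
Let $(x_t,y_t)$ be the noisy example of step $t$. With $w_t$ from Lemma~\ref{lem:sgd}, put $o_t=N_{\theta_t}(x_t)$ and $o_t'=o_t-\ip{w_t,\psi(x_t)}$. By convexity and $\eta(L+1)\le1$,
\[
\cL(o_t,y_t)-\cL(o_t',y_t)\le\cL'(o_t,y_t)\ip{w_t,\psi(x_t)}\le\frac{\nm{w_t}^2-\nm{w_{t+1}}^2}{2\eta}+\frac12 .
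\]
We have $\epsilon|o|\le\cL(o,y)\le1+|o|$, and on $\cE$ also $|o_t'|\le|N_0(x_t)|+1$. Summing gives $\epsilon\avg_t|o_t|\le3+\avg_t|N_0(x_t)|$ on $\cE$. Since $\E N_0(x_t)^2=1$,
\[
\avg_t\E\min(|o_t|,m)\le4/\epsilon+me^{-B}\le5/\epsilon .
\]
The input $x_t$ is independent of $\theta_t$. So the left side equals $\E\min(|N_{\theta_t}(x\oplus\zeta_1)|,m)$, for uniform $t$ and a fresh $x\sim\cD$. On $\cE$ the truncation at $m$ has no effect. Jensen's and Markov's inequalities give
\begin{equation}\label{eq:margin}
\Pr\big[|\bar N_{\theta_t}(x)|\ge\Delta\big]\le5/(\epsilon\Delta)+e^{-B}.
\end{equation}
Take $\Delta$ to be the gap in Theorem~\ref{thm:any} with $\ell=d-1$. The exponentially small failure probabilities are absorbed in the constant.
\end{proof}

\section{Proofs from Section~\ref{sec:man}}\label{app:man}

\begin{proof}[Proof of Theorem~\ref{thm:man}]
Let $P=4r^{-2}\log m$. If $P\rho^2>1/200$, then $\rho>cr/\sqrt{\log m}$, and the claim follows from Theorem~\ref{thm:any} and Lemma~\ref{lem:sgd}. So assume $P\rho^2\le1/200$. We condition on the batches throughout.

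\paragraph{Step 1: a localized function.} All sums over $p$ in this proof range over the even integers in $[P,2P]$. Their number is between $P/4$ and $P$. By \eqref{eq:coef} we can choose a constant $c_2\le1$ with $c_2^2P^{-5/2}\le a_p$ for all these $p$. Define $h:\Sp\to U$ by
\[
h(\omega)=c_2P^{-5/4}\sum_p\ip{x,\omega}^{p-1}\,\Pi_U\omega .
\]
We need three properties of $h$. First, if $|\ip{x,\omega}|\le1-r^2/2$, then $|\ip{x,\omega}|^{p-1}\le1/m$. Writing $\delta=\delta(x,U,r)$, we get
\begin{equation}\label{eq:h1}
\E_{x'\sim\cD}\nm{h(x')}^2\le P^{-1/2}(\delta+m^{-2}).
\end{equation}

Second, let $\alpha$ range over an orthonormal basis of $U$. The tensors $p^{-1/2}D\Psi_p(0)\alpha$ are orthonormal, and their inner products with $\omega^{\otimes p}$ are $\sqrt p\,\ip{x,\omega}^{p-1}\ip{\alpha,\omega}$. By Bessel's inequality and Cauchy--Schwarz over $p$, every finite signed measure $\mu$ satisfies
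\begin{equation}\label{eq:h2}
\Big\|\int h\,d\mu\Big\|^2\le\sum_pa_p\Big\|\int\omega^{\otimes p}d\mu\Big\|^2 .
\end{equation}

Third, $h(x\oplus z)=c_2P^{-5/4}\sum_p(1+\nm z^2)^{-p/2}z$. The Jacobian of each summand differs from $I$ by at most $\frac32p\nm z^2$ in operator norm. For $\nm z\le4\rho$ and $s\le1$ we have $\E\nm{z+\zeta_s}^2\le17\rho^2$. So after smoothing, this difference is at most $51P\rho^2\le1/2$. Therefore
\begin{equation}\label{eq:h3}
\Big\|\int h\,d\mu_{z,\alpha}\Big\|\ge cP^{-1/4}\nm\alpha .
\end{equation}

\paragraph{Step 2: a comparison run.} Let $\xi\in U$ and $\xi_1,\dots,\xi_n\in\R$ be standard Gaussians, independent of each other and of everything else. Put
\[
Y_i=N_0(x_i)+\ip{\xi,h(x_i)}+B^{-9}\xi_i .
\]
Define $w_0'=0$ and $w_{t+1}'=w_t'-\eta_t\avg_{i\in I_t}\cL'(Y_i+\ip{w_t',\psi(x_i)},y_i)\psi(x_i)$. The function $v(\omega)=\ip{w_T',\psi([\omega])}$ is determined by $Y$ and the sample.

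We compare $w_t'$ with $w_t$ from Lemma~\ref{lem:sgd}. Let $d_t=w_t-w_t'$. At step $t$ the two arguments of $\cL'$ differ by $\ip{d_t,\psi(x_i)}+E_{t,i}$, where on $\cE$ we have $|E_{t,i}|\le|Y_i-N_0(x_i)|+B^{-19}$. Let $G_{t,i}$ be the difference of the two values of $\cL'$. Since the loss is convex and $1$-smooth, $G_{t,i}(\ip{d_t,\psi(x_i)}+E_{t,i})\ge G_{t,i}^2$. Using $\eta_t(L+1)\le1$,
\[
\nm{d_{t+1}}^2\le\nm{d_t}^2+\eta_t\avg_{i\in I_t}\big(2G_{t,i}E_{t,i}-G_{t,i}^2\big)\le\nm{d_t}^2+\eta_t\avg_{i\in I_t}E_{t,i}^2 .
\]
Let $\Xi=\sum_t\eta_t\avg_{i\in I_t}(|Y_i-N_0(x_i)|+B^{-19})^2$. By Lemma~\ref{lem:sgd} and \eqref{eq:h1},
\begin{equation}\label{eq:stab}
\sup_\Sp|N_{\theta_T}-N_0-v|\le\sqrt{(L+1)\Xi}+2B^{-19}\ \text{ on }\cE,\qquad\E\,\Xi\le CS(P^{-1/2}\delta+B^{-18}).
\end{equation}

\paragraph{Step 3: the comparison run cannot predict the gradient.} Condition on the sample and on hidden weights satisfying (b). Then $N_0$ and $Y$ are jointly Gaussian. Fix $\nm z\le4\rho$, $s\in[\tau,2\tau]$ and a unit vector $\alpha\in U$, and put $\mu=\mu_{z,\alpha}$. For $\beta\in\R^n$ let $\bar h=\sum_i\beta_ih(x_i)$. Apply \eqref{eq:var} and \eqref{eq:h2} to the measure obtained from $\mu$ by subtracting mass $\beta_i$ at each $x_i$. This gives
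\begin{align*}
\Var\Big(\int N_0\,d\mu-\sum_i\beta_iY_i\Big)
&\ge\Big\|\int h\,d\mu-\bar h\Big\|^2-2\varepsilon_0(B^4+n\nm\beta^2)+\nm{\bar h}^2+B^{-18}\nm\beta^2\\
&\ge\frac12\Big\|\int h\,d\mu\Big\|^2-2B^{-16}.
\end{align*}
By \eqref{eq:h3} and $P^{-1/2}\ge\rho$, this is at least $\lambda:=cP^{-1/2}$, and $\lambda\ge1/B$. The minimum over $\beta$ is the conditional variance given $Y$. So, given $Y$, the smoothed gradient of $\tilde f=(N_0+v)(x\oplus\cdot)$ at $z$ is Gaussian with covariance at least $\lambda I$.

\paragraph{Step 4: conclusion.} By \eqref{eq:ball}, each fixed $z$ lies in the set $A_j$ of Lemma~\ref{lem:attack} with probability at most $e^{-5\ell}$. By Fubini's theorem and Markov's inequality, condition (ii) fails with probability at most $2Je^{-3\ell}\le1/m$. By \eqref{eq:stab} and Markov's inequality, the probability that $\cE$ holds and condition (i) fails is at most
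\[
\frac{C\,\E\,\Xi}{\rho^2\tau\lambda}\le C(S\delta+B^{-16})\,d\log m\le\frac Cd .
\]
Outside these events and $\cE^c$, Lemma~\ref{lem:attack} gives the gap $c\rho\sqrt{\tau\lambda\ell}\ge c\rho\sqrt{\ell r}/\log m$. This conclusion does not involve the auxiliary Gaussians.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:man}]
In case 1, let $U$ be the orthogonal complement of $x$, $T_xM$ and the coefficient vectors of $\Gamma$. These span at most $1+k+\binom{k+q-1}{k}\le d/2$ dimensions. For $r\le1/\Lambda$ we have $\delta(x,U,r)\le(\Lambda r)^{2q}$. Apply Theorem~\ref{thm:man} with $r=\Lambda^{-1}(Sd^3)^{-1/(2q)}$.

In case 2, let $U$ be the orthogonal complement of $x$ and $T_xM$. Then $\delta(x,U,r)\le(\Lambda r)^k$, and we take $r=\Lambda^{-1}(Sd^3)^{-1/k}$.

In case 3, let $q=\lfloor\frac13\log_2d\rfloor$. If $k\le q$, then $\binom{k+q}{k}\le4^q\le d/4$ and case 1 applies. If $k>q$, use case 2. In both cases the factor involving $S$ is at least $d^{-(a+3)/(2q)}\ge e^{-C(a+3)}$.
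\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:spread}]
The distribution of the noisy inputs has $\delta(x,x^\perp,r)\le1/(Sd^3)$ for every $x$. Apply Theorem~\ref{thm:man} for each fixed $t$ and $x$, and use its gap in \eqref{eq:margin}.
\end{proof}

\begin{remark}[$L_\infty$ Perturbations]\label{rem:inf}
For a fixed pair $(x,U)$, the perturbations in Theorems~\ref{thm:any} and~\ref{thm:man} can be chosen to satisfy also $\nm z_\infty\le C\rho\sqrt{\log m/\ell}$. Let $\mathcal K=\{\alpha\in U:\nm\alpha\le1,\ \nm\alpha_\infty\le C\sqrt{\log m/\ell}\}$. By a union bound over the coordinates, $\mathcal K$ has at least half the volume of the unit ball of $U$. By the Blaschke--Santal\'o inequality, its polar body has at most twice that volume.

Now measure gradients by $\max_{\alpha\in\mathcal K}\ip{\alpha,g}$, which is at most $\nm g$, and let the attack step along a maximizer. Each small-ball bound for the gradient loses a factor of at most $2$ per point, which is absorbed because $2e^{-5.5\ell}\le e^{-5\ell}$. The drift satisfies the $L_\infty$ bound by construction. The noise satisfies it except with probability $m^{-2}$. The rest of the proofs is unchanged.
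\end{remark}

\section{Proofs from Section~\ref{sec:sharp}}\label{app:sharp}

Let $\Phi(z)=(\sqrt{a_p}\,\Psi_p(z))_{p\ge0}$, so that $\ip{\Phi(z),\Phi(z')}=\kappa(\ip{x\oplus z,x\oplus z'})$.

\begin{lemma}\label{lem:taylor}
For $\nm z\le1$ we have $\nm{\Phi(z)-\Phi(0)-D\Phi(0)z}\le C\nm z^{3/2}$.
\end{lemma}

\begin{proof}
On $[0,1]$ we have $1/2\le\kappa_1'\le1$, so $1-\kappa_1(t)\ge(1-t)/2$. The chain rule gives $\kappa'(1)=1$ and $\kappa''(t)\le C(1-t)^{-1/2}$. Put $s=\nm z$. By \eqref{eq:d2psi}, the squared remainder is at most
\[
Cs^2\sum_pa_p\,p\min(1,ps^2)\le Cs^2\sum_pa_p\,p\big(1-(1-s^2)^p\big)=Cs^2\big(\kappa'(1)-(1-s^2)\kappa'(1-s^2)\big)\le Cs^3 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Condition on hidden weights for which (b) holds and $\phi_L$ is $C$-Lipschitz. Let $\Sigma$ and $\hat\Sigma$ be the Gram matrices of the training points under $\kappa$ and under $\phi_L$. Distinct training points satisfy $|\ip{x_i,x_j}|\le1-b^2/2$. So for $p\ge P=Cb^{-2}\log d$, the matrix $(\ip{x_i,x_j}^p)$ is at least $I/2$. By \eqref{eq:coef}, $\Sigma\succeq cP^{-3/2}I\succeq d^{-7}I$. Property (b) then gives $\hat\Sigma\succeq\Sigma/2$.

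Hence gradient descent converges to $u=(I-\Pi)u_0+u_*$. Here $\Pi$ projects onto the span of the training features, and $u_*$ is the interpolant of minimal norm. The polynomial
\[
\omega\mapsto(1+b^2)(\omega_1^2-\omega_2^2)\Big(1+\frac{(1+b^2)^2}{1-b^2}\,\omega_1^2\omega_2^2\Big)
\]
fits all the labels. It consists of four monomials of degrees $2$ and $6$ with bounded coefficients. So its norm in the reproducing kernel Hilbert space of $\kappa$ is at most $C$. Writing $\mathbf y$ for the vector of labels,
\[
\nm{u_*}^2=\mathbf y^\top\hat\Sigma^{-1}\mathbf y\le2\,\mathbf y^\top\Sigma^{-1}\mathbf y\le C .
\]
Also $\nm{\Pi u_0}\le C\sqrt d$ except with probability $e^{-d}\le1/m$. This bounds $\nm{\theta-\theta_0}$.

Let $x\in\{e_1,e_2\}$ and $z\perp x$ with $\nm z\le\rho$. Give the training point $x\oplus(\pm be_j)$ the weight $\beta_{\pm j}=\frac1{2(d-1)}\pm\frac{z_j}{2b}$. These weights sum to $1$, and $\sum\beta_{\pm j}(\pm be_j)=z$. Define
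\[
R(z)=\phi_L(x\oplus z)-\sum\beta_{\pm j}\,\phi_L\big(x\oplus(\pm be_j)\big).
\]
By interpolation, $N_\theta(x\oplus z)-y=\ip{u,R(z)}$. In the same combination of values of $\Phi$, the constant and linear terms cancel. Since $\sum|\beta_{\pm j}|\le1+\sqrt d\rho/b$, Lemma~\ref{lem:taylor} and (b) give
\[
\nm{R(z)}\le C\rho^{3/2}+C(1+\sqrt d\rho/b)\big(b^{3/2}+\sqrt{\varepsilon_0}\big)\le C\rho^{3/2}.
\]
Thus $|\ip{u_*,R(z)}|\le C\rho^{3/2}$, and $\ip{(I-\Pi)u_0,R(z)}$ is a centered Gaussian of variance at most $C\rho^3$. By a union bound, except with probability $1/m$ the latter is at most $C\sqrt{d\log m}\,\rho^{3/2}$ in absolute value on an $m^{-2}$-net of the ball. The map $R$ is $Cd^3$-Lipschitz, and $\nm{u_0}\le3\sqrt m$ except with probability $e^{-m}$. So the bound extends to the whole ball.
\end{proof}

\end{document}
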